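# Fractional momentum for ill-posed inverse problems with strongly convex penalties: the sharp forward–adjoint complexity under the tangential cone condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much Landweber-type methods can be accelerated. The forward operator $F$ maps a Banach space into a Hilbert space and satisfies the tangential cone condition with a constant $\eta<1$, relative to linear operators $L(x)$ which need not be its derivatives. The penalty is strongly convex and may be non-smooth. Cost is the number of evaluations of $F$ and $L(x)^*$. We construct a fractional momentum method which meets the discrepancy principle and converges to the solution of minimal penalty as the noise level $\delta$ tends to zero. Under a variational source condition with an unknown concave index function $\varphi$, its error is $O(\sqrt{\varphi(\delta)})$ and its cost is

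$$O\Big(\big(\sqrt{\varphi(\delta)}/\delta\big)^{\kappa}\Big),\qquad \kappa=\frac{\pi}{\pi-\arcsin\eta}.$$

No deterministic or randomized method using these evaluations has a better worst-case order over this class. The optimal exponent therefore moves continuously from Nesterov's value $1$ at $\eta=0$ to Landweber's value $2$ as $\eta\to1$. An accelerated upper bound is also proved for $p$-convex penalties. When $L(x)$ depends on $x$, the method uses additional half-space constraints and our constant in the cost bound is very large.

Keywords: ill-posed inverse problems, fractional momentum, tangential cone condition, the discrepancy principle, optimal complexity

## 1. Introduction

For large inverse problems, the running time of an iterative regularization method is usually dominated by forward and adjoint solves. It is therefore a basic question how many of them are needed to reach the accuracy that the noise permits.

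We study an equation

$$F(x)=y,\tag{1}$$

where $F:\operatorname{dom}(F)\subset X\to Y$, $X$ is a Banach space and $Y$ is a Hilbert space. The available data $y^\delta$ satisfy $\|y^\delta-y\|\le\delta$ with a known $\delta>0$. Prior information is encoded in a uniformly convex penalty $\mathcal R$ which is minimal at the initial guess $x_0$. We seek the solution $x^\dagger$ of (1) with the least penalty. The Landweber-type method [8, 17] reads

$$\xi_{k+1}=\xi_k-\alpha_kL(x_k)^*(F(x_k)-y^\delta),\qquad x_{k+1}=\arg\min_{x\in X}\{\mathcal R(x)-\langle\xi_{k+1},x\rangle\}.\tag{2}$$

The bounded linear operators $L(x)$ are tied to $F$ by the tangential cone condition

$$\|F(x)-F(\bar x)-L(\bar x)(x-\bar x)\|\le\eta\|F(x)-F(\bar x)\|,\qquad 0\le\eta<1.\tag{3}$$

Thus $L(x)$ can be the derivative, a frozen derivative, or a surrogate. In tomography, $L(x)^*$ may be a backprojector which is not the transpose of the projector [3, 21]. By an *evaluation* we mean the computation of one vector $F(x)$ or one vector $L(x)^*w$. The method (2) and its momentum variants access the model only in this way.

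For strongly convex $\mathcal R$, the known results can be grouped as follows.

- For linear problems in Hilbert spaces with a quadratic penalty and the exact adjoint, semi-iterative methods and Nesterov's method need about the square root of Landweber's number of steps [6, 18, 23]. This order is optimal [22]. For linear problems with a general penalty, Jin [13] obtained the same gain under the benchmark source condition and an *a priori* stopping rule.
- Under (3), the regularization property is known for two-point gradient methods [10, 30], the adaptive heavy ball method [16], Jin's adaptive Nesterov momentum method [15] and, for a quadratic penalty, safeguarded Anderson acceleration [5]. These methods are fast in experiments, but their termination arguments give the same bound $O(\delta^{-2})$ as for (2).
- Other results for nonlinear problems need more structure. Nesterov's method is treated in [11] for a locally convex residual functional. The Newton–CG method [7] uses a stronger cone condition and evaluations of $F'(x)h$. The rates for (2) in [14] require range invariance.

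Our starting point is the question left by [15]: under its assumptions on $\mathcal R$ and $F$, can any momentum method be proved to need fewer evaluations in order than (2), and how many fewer? We answer it for Hilbert data spaces and strongly convex penalties.

Smoothness is measured by a variational source condition in the spirit of [9],

$$\mathcal R(x^\dagger)-\mathcal R(x)\le\varphi(\|F(x)-y\|),\qquad x\in B_\rho(x_0),\tag{4}$$

with a concave index function $\varphi$. Such a function always exists. Let $\mathcal R$ be $p$-convex with $p\ge2$, let (3) hold on $B_{2\rho}(x_0)$, and put

$$\beta:=\frac{\arccos\eta}{\pi}\in\Big(0,\frac12\Big],\qquad \kappa:=\frac{2}{1+2\beta}=\frac{\pi}{\pi-\arcsin\eta}.\tag{5}$$

For every $\tau>(1+\eta)/(1-\eta)$, our method finds $x^\delta$ such that

$$\|F(x^\delta)-y^\delta\|\le\tau\delta,\qquad\|x^\delta-x^\dagger\|^p=O(\varphi(\delta)),$$

using $O\big((\varphi(\delta)/\delta^p)^{1/(1+p\beta)}\big)$ evaluations (theorem 4.4). It does not know $\varphi$. Neither continuity of $x\mapsto L(x)$ nor a range condition is required.

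For $p=2$ we prove a matching lower bound for all methods based on evaluations (theorem 5.2). For example, under the benchmark source condition and $\eta=1/2$, the optimal cost is of order $\delta^{-3/5}$. The Landweber and Nesterov orders are $\delta^{-1}$ and $\delta^{-1/2}$. A gain by a power of $\delta$ is thus possible for every $\eta<1$, while the full Nesterov gain cannot be guaranteed for any $\eta>0$.

The main new idea is to divide the momentum into two equal fractional parts. One averages the primal iterates before $F$ is applied, and the other averages the residuals afterwards. In the balance of Bregman distances the moduli of the two filters cancel and only a phase remains. This is why an arbitrary non-smooth strongly convex penalty costs no more in order than a quadratic one.

Several ingredients have predecessors.

- Fractional evolution equations were used for linear ill-posed problems in [29]. Frequency-domain inequalities for momentum methods go back to robust control; see [20].
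- The influence of a corner of the spectrum on polynomial iterations is classical [2, 24, 25]. We claim no novelty for the exponent in that polynomial problem.
- For gradient methods with relative errors, Vasin and Gasnikov [26] derive lower bounds by potential theory. The upper bounds in [27] retain full acceleration when the error is small in terms of the condition number. Here $\eta$ is fixed while $\delta\to0$.

The lower bound uses problems with $L\ne F'$. We do not claim optimality when $L(x)h$ can also be computed, for instance by difference quotients when $L=F'$, nor when $p>2$. We count evaluations only, and we assume that convex minimization problems involving $\mathcal R$ are solved exactly. No numerical experiments are reported.

Section 2 fixes notation. Section 3 introduces the fractional momentum iteration and shows that it is well-defined. Section 4 proves the error and cost bounds, and section 5 proves the lower bound.

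## 2. Preliminaries

All spaces are real, and $B_\rho(x_0)$ denotes a closed ball. A proper function $f:X\to(-\infty,\infty]$ is $p$-convex with constant $\sigma>0$ if

$$f(tx+(1-t)x')+\sigma t(1-t)\|x-x'\|^p\le tf(x)+(1-t)f(x')\tag{6}$$

for $x,x'\in\operatorname{dom}(f)$ and $0\le t\le1$. Suppose that $f$ is also lower semi-continuous and bounded below. Then (6) with $t=1/2$ shows that minimizing sequences are Cauchy, so $f$ has a unique minimizer $x_f$. Taking $x'=x_f$ and letting $t\to0$ gives

$$f(x)-f(x_f)\ge\sigma\|x-x_f\|^p.\tag{7}$$

An *index function* is a concave nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(t)\to0$ as $t\to0$. It satisfies

$$\min\{1,s\}\varphi(t)\le\varphi(st)\le\max\{1,s\}\varphi(t),\qquad s,t\ge0.\tag{8}$$

For an absolutely summable sequence $(h_k)_{k\in\mathbb Z}$ in $Y$ we write $h(\zeta)=\sum_kh_k\zeta^k$ for $|\zeta|=1$. This function takes values in the complexification of $Y$, whose inner product is linear in the first argument. An integral without limits is taken with respect to normalized arc length on the unit circle. Convolutions correspond to products, and Parseval's identity reads $\sum_k\langle g_k,h_k\rangle=\int\langle g,h\rangle$.

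## 3. The fractional momentum method

Our hypotheses are those of [15] with a Hilbert data space, without the continuity of $x\mapsto L(x)$.

**Assumption 1.** The function $\mathcal R:X\to(-\infty,\infty]$ is proper, lower semi-continuous and $p$-convex with constant $\sigma$, where $p\ge2$. Moreover $\mathcal R\ge\mathcal R(x_0)=0$.

The last requirement is a normalization. Given $\xi_0\in\partial\mathcal R(x_0)$, one replaces $\mathcal R$ by the Bregman distance $\mathcal R(x)-\mathcal R(x_0)-\langle\xi_0,x-x_0\rangle$. By (7), $\mathcal R(x)\ge\sigma\|x-x_0\|^p$.

**Assumption 2.**

(i) $X$ is a Banach space and $Y$ is a Hilbert space.

(ii) For some $\rho>0$ we have $B_{2\rho}(x_0)\subset\operatorname{dom}(F)$, and (1) has a solution $\tilde x$ with $\mathcal R(\tilde x)\le\sigma\rho^p$.

(iii) There are linear operators $L(x):X\to Y$ with $\|L(x)\|\le\Lambda$ such that (3) holds for all $x,\bar x\in B_{2\rho}(x_0)$.

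The numbers $p,\sigma,\rho,\eta,\Lambda$ are taken to be known. From (3) we have

$$(1-\eta)\|F(x)-F(\bar x)\|\le\|L(\bar x)(x-\bar x)\|\le2\|F(x)-F(\bar x)\|.\tag{9}$$

The following lemma is a version of a result of Flemming [4].

**Lemma 3.1.** *Under assumptions 1 and 2, equation (1) has a unique solution $x^\dagger$ of minimal penalty. It lies in $B_\rho(x_0)$ and satisfies (4) for some index function $\varphi$.*

**Proof.** For $t\ge0$ let

$$S_t:=\{x\in B_\rho(x_0):\|L(\tilde x)(x-\tilde x)\|\le t\}.$$

These sets are closed and convex and contain $\tilde x$. By (9), $S_0$ is the set of solutions in $B_\rho(x_0)$. Let $x(t)$ minimize $\mathcal R$ on $S_t$, and put $\Theta(t):=\mathcal R(x(t))$. Since $\mathcal R>\sigma\rho^p$ outside the ball, $x^\dagger=x(0)$.

The function $\Theta$ is convex, nonincreasing and bounded. By (7), $\sigma\|x(s)-x(t)\|^p\le\Theta(s)-\Theta(t)$ for $s\le t$. Hence $x(t)$ converges to a point of $S_0$ as $t\to0$, and lower semi-continuity gives $\Theta(t)\to\Theta(0)$. By (9), the index function $\varphi(t):=\Theta(0)-\Theta(2t)$ satisfies (4). □

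In sections 3 and 4, $\varphi$ is any index function satisfying (4). For a closed convex set $C$ with $x^\dagger\in C\subset B_\rho(x_0)$ and for $\xi\in X^*$, define

$$P_C(\xi):=\arg\min_{x\in C}\{\mathcal R(x)-\langle\xi,x\rangle\},$$

$$\Delta_C(\xi):=\mathcal R(x^\dagger)-\langle\xi,x^\dagger\rangle-\min_{x\in C}\{\mathcal R(x)-\langle\xi,x\rangle\}.$$

The Bregman distance $\Delta_C(\xi)$ is convex in $\xi$ and does not increase when $C$ shrinks. By (7) it is at least $\sigma\|P_C(\xi)-x^\dagger\|^p$.

We now motivate the method. With exact data, (2) makes progress because the angle between $F(x)-y$ and $L(x)(x-x^\dagger)$ is at most $\arcsin\eta$. This leaves a reserve of $\pi/2-\arcsin\eta=\pi\beta$, which can be spent on the phase lag caused by momentum.

For an integer $n\ge1$, the memory length, define weights by

$$a(\zeta):=(1+n(1-\zeta))^{-\beta}=\sum_{j\ge0}a_j\zeta^j,\qquad A_k:=a_0+\dots+a_{k-1}.\tag{10}$$

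They are positive, sum to one, and are given by

$$a_0=(n+1)^{-\beta},\qquad a_j=\frac{n}{n+1}\,\frac{j-1+\beta}{j}\,a_{j-1}.$$

Condition (3) bounds the total energy of a sequence of linearization errors, but not its distribution over frequencies. We therefore apply the filter $a$ on both sides of $F$. The resulting multiplier $a/\bar a$ has modulus one and an argument of size less than $\pi\beta$. The next lemma turns this observation into an inequality for finite sequences.

**Lemma 3.2.** *Let $N\ge n$, and let $h_k,v_k$ $(1\le k\le N)$, $q$ and $\nu$ be elements of $Y$. Put*

$$u_k:=\sum_{j=1}^ka_{k-j}h_j,\qquad m_k:=\sum_{j=1}^ka_{k-j}(v_j+A_j\nu),\qquad\bar h:=\frac1N\sum_{k=1}^Nh_k,$$

*and $m_0=m_{-1}=h_0=h_{N+1}=0$. If $\|v_k-u_k\|\le\eta\|v_k\|$ for $1\le k\le N$, then*

$$\sum_{k=1}^N\langle2m_{k-1}-m_{k-2},h_k-q\rangle\ge c_1N\|\bar h\|^2-c_2NQ-c_3n^{-2\beta}H,\tag{11}$$

*where $Q:=\|q\|^2+\|\nu\|^2$, $H:=\sum_{k=1}^{N+1}\|h_k-h_{k-1}\|^2$ and*

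$$c_1:=\frac{1-\eta}{140},\qquad c_2:=\frac{326}{\beta(1-\eta)},\qquad c_3:=\frac8{1-\eta}.$$

**Proof.** Extend $(h_k)$ by zero, and define $u_k$ for all $k\in\mathbb Z$ by $u=ah$. Set $v_k:=u_k$ for $k\notin\{1,\dots,N\}$. Then $e:=v-u$ satisfies

$$\int\|e\|^2\le\eta^2\int\|v\|^2.\tag{12}$$

On the unit circle put

$$s:=1+n(1-\zeta),\qquad d:=|1-\zeta|,\qquad\omega:=\frac{\operatorname{Re}s}{|s|},$$

$$\chi:=\sum_{k=1}^N\zeta^k,\qquad b:=2\zeta-\zeta^2=1-(1-\zeta)^2.$$

We have $\operatorname{Re}s=1+nd^2/2$ and $|s|^2=1+n(n+1)d^2$. Since $d\le2$, it follows that

$$\max\{1,nd\}\le|s|\le1+nd,\qquad\max\{1/|s|,d/2\}\le\omega\le1.\tag{13}$$

By Parseval's identity, the left side of (11) equals

$$\operatorname{Re}\int\langle ba(v+a\chi\nu),h-\chi q\rangle.$$

Using $|b|\le3$, $|a|\le1$ and $\int|\chi|^2=N$, we bound it below by

$$I_1-I_2-I_3-\tfrac32NQ,\tag{14}$$

where

$$I_1:=\operatorname{Re}\int\langle av,h\rangle,\qquad I_2:=\int d^2|a|\,\|v\|\|h\|,\qquad I_3:=3\int|a\chi|\big(\|q\|\|v\|+\|\nu\|\|u\|\big).$$

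We first estimate $I_1$. Since $h=(v-e)/a$, we have $\langle av,h\rangle=(a/\bar a)\langle v,v-e\rangle$. With $t:=|\arg s|<\pi/2$, this gives

$$\operatorname{Re}\langle av,h\rangle\ge\cos(2\beta t)\|v\|^2-\|v\|\|e\|.$$

The function $t\mapsto\cos(2\beta t)$ is concave on $[0,\pi/2]$ and has the end values $1$ and $\eta$. Also $\omega=\cos t\le\pi/2-t$. With $\gamma:=(1-\eta)/2$ we therefore get

$$\cos(2\beta t)\ge\eta+(1-\eta)(1-2t/\pi)\ge\eta+\gamma\omega.$$

Writing $f:=\|e\|-\eta\|v\|$, we obtain

$$I_1\ge\gamma\int\omega\|v\|^2-\int f\|v\|.$$

Inequality (12) says that $\int f^2\le-2\eta\int f\|v\|$. Hence $-\int f\|v\|\ge\frac12\int f^2$. This also holds for $\eta=0$, when $f=0$. Moreover $\|u\|\le2\|v\|+|f|$, so that $\|u\|^2\le5(\|v\|^2+f^2)$. With $G:=\int(\omega\|v\|^2+f^2)$ we conclude that

$$I_1\ge\gamma G,\qquad\int\omega\|v\|^2\le G,\qquad\int\omega\|u\|^2\le5G.\tag{15}$$

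Next, (13) and $2\beta\le1$ give

$$d^2|a|^2/\omega\le2d(nd)^{-2\beta}\le4n^{-2\beta}.$$

Since $\int d^2\|h\|^2=H$, the Cauchy–Schwarz inequality yields

$$I_2\le(4n^{-2\beta}HG)^{1/2}\le\frac\gamma4G+\frac4\gamma n^{-2\beta}H.\tag{16}$$

For $\zeta=e^{it}$ with $|t|\le\pi$, we have $|s|\le1+N|t|$ and

$$|\chi|\le\min\{N,\pi/|t|\}\le\frac{(1+\pi)N}{1+N|t|}.$$

Thus

$$\int\frac{|a\chi|^2}\omega\le\int|s|^{1-2\beta}|\chi|^2\le\frac{(1+\pi)^2N^2}\pi\int_0^\infty\frac{dt}{(1+Nt)^{1+2\beta}}\le\frac{3N}\beta.$$

Together with (15), this gives

$$I_3\le3\Big(\frac{3N}\beta\Big)^{1/2}(6GQ)^{1/2}\le\frac\gamma4G+\frac{162}{\beta\gamma}NQ.\tag{17}$$

It remains to bound $\bar h$ by $G$. Let $\psi_k:=\max\{0,1-\operatorname{dist}(k,[1,N])/N\}$ for $k\in\mathbb Z$. Then $\sum\psi_k^2\le3N$ and $\sum(\psi_k-\psi_{k-1})^2=2/N$. Hence

$$\int|s|^2|\psi|^2\le3N+2n(n+1)/N\le7N.$$

Since $N\bar h=\sum\psi_kh_k=\int\overline\psi\,u/a$ and $1/(\omega|a|^2)\le|s|^2$, we obtain

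$$N^2\|\bar h\|^2\le\Big(\int|s|^2|\psi|^2\Big)\Big(\int\omega\|u\|^2\Big)\le35NG.$$

Inserting (15)–(17) into (14) and using $\gamma G/2\ge c_1N\|\bar h\|^2$ proves (11). □

Fix $\tau>(1+\eta)/(1-\eta)$. The following constants depend only on $p$, $\eta$ and $\tau$, and have not been optimized:

$$c_0:=1-\eta-\frac{1+\eta}\tau,\qquad\mu_0:=\frac{c_0^p}{24},\qquad c_4:=\frac{(1-\eta)^2c_1}2,$$

$$c_5:=4c_1+40c_2+27c_3,\qquad M:=\max\Big\{c_5+1,\frac{2^{p+2}}{c_4}\Big\}.$$

**Algorithm 1 (fractional momentum iteration).** The input consists of a tolerance $\varepsilon\ge\delta$, a linear operator $T:X\to Y$, a set $C$ as above, an element $\xi\in X^*$ and an integer $n\ge1$.

(i) Form the weights (10) and set

$$N=8n,\qquad\mu=\mu_0\sigma n^{p\beta}\varepsilon^{p-2}\Lambda^{-p},\qquad\theta_0=\xi,\qquad m_0=m_{-1}=0.$$

(ii) For $k=1,\dots,N$ compute

$$\begin{aligned}
\theta_k&=\frac n{n+1}\big(\theta_{k-1}-\mu T^*(2m_{k-1}-m_{k-2})\big),& w_k&=P_C(\theta_k),\\
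z_k&=\frac1{A_k}\sum_{j=1}^ka_{k-j}w_j,& m_k&=\sum_{j=1}^ka_{k-j}A_j\big(F(z_j)-y^\delta\big).
\end{aligned}$$

(iii) Set $\xi^+=\frac1N\sum_{k=1}^N\theta_k$ and $x^+=\frac1N\sum_{k=1}^Nw_k$.

(iv) If $\|F(x^+)-y^\delta\|\le M\varepsilon$, replace $\xi$ by $\xi^+$ and return $x^+$. Otherwise keep $\xi$, double $n$ and go to (i).

The final values of $\xi$ and $n$ are carried over to the next call.

**Remark 3.3.** All points $z_k$ and $x^+$ belong to $C$. As in (2), each step of (ii) needs one forward evaluation, one adjoint evaluation and one minimization. The operator $T$ itself is never applied. Computed directly, the two sums require storing $O(n)$ vectors and $O(n)$ vector operations per step.

We analyze the algorithm with the help of the quantity

$$E(n,\varepsilon):=\mu n\varepsilon^2=\mu_0\sigma n^{1+p\beta}(\varepsilon/\Lambda)^p.$$

**Lemma 3.4.** *Let assumptions 1 and 2 hold, and suppose that*

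$$T=L(\bar x)\quad\text{for some }\bar x\in B_\rho(x_0)\text{ with }\|F(\bar x)-y^\delta\|\le2\varepsilon.\tag{18}$$

*After one pass through steps (i)–(iii), put*

$$t:=\|F(x^+)-y^\delta\|/\varepsilon,\qquad\Delta^+:=\max\{\Delta_C(\xi^+),\ \sigma\|x^+-x^\dagger\|^p\}.$$

*Then*

$$\Delta^++\mathcal R(x^+)-\mathcal R(x^\dagger)+c_4E(n,\varepsilon)t^2\le\tfrac14\Delta_C(\xi)+c_5E(n,\varepsilon).\tag{19}$$

**Proof.** For $1\le k\le N$ set

$$h_k=T(w_k-\bar x),\quad v_k=A_k(F(z_k)-F(\bar x)),\quad q=T(x^\dagger-\bar x),\quad\nu=F(\bar x)-y^\delta.$$

Then $u_k=A_kT(z_k-\bar x)$, so (3) gives the hypothesis of lemma 3.2. The vectors $m_k$ of that lemma are those of the algorithm. By (9) and (18), $\|q\|\le6\varepsilon$ and $Q\le40\varepsilon^2$.

Write $w_0=P_C(\xi)$, $\Delta_k=\Delta_C(\theta_k)$ and $g_k=2m_{k-1}-m_{k-2}$. The definition of $\Delta_k$ gives

$$\Delta_{k-1}-\Delta_k=\big[\mathcal R(w_k)-\mathcal R(w_{k-1})-\langle\theta_{k-1},w_k-w_{k-1}\rangle\big]+\langle\theta_{k-1}-\theta_k,w_k-x^\dagger\rangle.$$

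By (7), the bracket is at least $\sigma\|w_k-w_{k-1}\|^p$. Furthermore,

$$\theta_{k-1}-\theta_k=\frac1n\theta_k+\mu T^*g_k,\qquad\langle\theta_k,w_k-x^\dagger\rangle=\Delta_k+\mathcal R(w_k)-\mathcal R(x^\dagger).$$

By convexity, $\Delta^+\le\frac1N\sum_{k=1}^N\Delta_k$ and $\mathcal R(x^+)\le\frac1N\sum_{k=1}^N\mathcal R(w_k)$. Put $S:=\sigma\sum_{k=1}^N\|w_k-w_{k-1}\|^p$. Summation over $k$ gives

$$\Delta_N+S+8\big(\Delta^++\mathcal R(x^+)-\mathcal R(x^\dagger)\big)+\mu\sum_{k=1}^N\langle g_k,h_k-q\rangle\le\Delta_0.\tag{20}$$

To estimate $H$, note that $h_1=T(w_1-w_0)+T(w_0-x^\dagger)+q$ and $h_N=T(w_N-x^\dagger)+q$. Therefore

$$H\le3\Lambda^2\Big(\|w_0-x^\dagger\|^2+\sum_{k=1}^N\|w_k-w_{k-1}\|^2+\|w_N-x^\dagger\|^2\Big)+5\|q\|^2.$$

To each of the $N+2$ squares in parentheses we apply $r^2\le\ell^{2-p}r^p+\ell^2$ with $\ell=n^\beta\varepsilon/\Lambda$. Since $\mu n^{-2\beta}\Lambda^2\ell^{2-p}=\mu_0\sigma$, $3c_3\mu_0\le1$ and $N\ge8$, we get

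$$\begin{aligned}
\mu c_3n^{-2\beta}H&\le\Delta_0+S+\Delta_N+c_3\mu\varepsilon^2(3N+186)\\
&\le\Delta_0+S+\Delta_N+27c_3\mu N\varepsilon^2.
\end{aligned}$$

Insert this estimate and (11) into (20), and divide by $8$. With $E=E(n,\varepsilon)$, the result is

$$\Delta^++\mathcal R(x^+)-\mathcal R(x^\dagger)+c_1E\frac{\|T(x^+-\bar x)\|^2}{\varepsilon^2}\le\tfrac14\Delta_0+(40c_2+27c_3)E.$$

Finally, (9) and (18) give $t\le2+\|T(x^+-\bar x)\|/((1-\eta)\varepsilon)$. Hence

$$\|T(x^+-\bar x)\|^2/\varepsilon^2\ge(1-\eta)^2t^2/2-4,$$

and (19) follows. □

We call the state $(C,\xi,n)$ *$\varepsilon$-admissible* if

$$E(n,\varepsilon)\le\varphi(\varepsilon)\qquad\text{and}\qquad\Delta_C(\xi)\le8M\varphi(\varepsilon).\tag{21}$$

This notion is used only in the proofs. We also set

$$\mathcal N(\varepsilon):=\Big(\frac{\Lambda^p\varphi(\varepsilon)}{\sigma\varepsilon^p}\Big)^{1/(1+p\beta)}.$$

**Theorem 3.5.** *Let assumptions 1 and 2 and condition (18) hold. If algorithm 1 starts from an $\varepsilon$-admissible state, then it stops after at most $34\mathcal N(\varepsilon)/\mu_0$ evaluations. The returned point $x\in C$ satisfies*

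$$\|F(x)-y^\delta\|\le M\varepsilon,\qquad\sigma\|x-x^\dagger\|^p\le4M\varphi(\varepsilon),\qquad\mathcal R(x)\le\mathcal R(x^\dagger)+3M\varphi(\varepsilon).\tag{22}$$

*The final state is both $\varepsilon$-admissible and $\varepsilon/2$-admissible.*

**Proof.** Consider a pass starting from an $\varepsilon$-admissible state. By (4) and (8),

$$\mathcal R(x^\dagger)-\mathcal R(x^+)\le(t+1)\varphi(\varepsilon).$$

Thus (19), (21) and $c_5+1\le M$ imply

$$\Delta^++c_4E(n,\varepsilon)t^2\le(3M+t)\varphi(\varepsilon).\tag{23}$$

If $t>M$, it follows that

$$E(n,\varepsilon)\le\frac{4\varphi(\varepsilon)}{c_4M}\le2^{-p}\varphi(\varepsilon).$$

Doubling $n$ multiplies $E$ by $2^{1+p\beta}\le2^p$, so the next pass also starts from an admissible state. Every pass therefore has $E(n,\varepsilon)\le\varphi(\varepsilon)$, and hence $n\le\mathcal N(\varepsilon)/\mu_0$. This forces termination. A pass uses $2N+1\le17n$ evaluations, and summing the geometric series gives the cost bound.

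In the last pass $t\le M$, so (23) gives $\Delta^+\le4M\varphi(\varepsilon)$. The bound on $\mathcal R(x)$ follows from (19) and (21). This proves (22) and the $\varepsilon$-admissibility of the final state. Its $\varepsilon/2$-admissibility follows from $\varphi(\varepsilon)\le2\varphi(\varepsilon/2)$ and $E(n,\varepsilon/2)=2^{-p}E(n,\varepsilon)$. □

## 4. Convergence analysis

We obtain regularization methods by calling algorithm 1 with decreasing tolerances. Both methods below start in the same way.

**Initialization.** If $\|F(x_0)-y^\delta\|\le\tau\delta$, output $x^\delta=x_0$. Otherwise put $\varepsilon_j=2^j\tau\delta$ and choose $J\ge0$ such that

$$\varepsilon_J<\|F(x_0)-y^\delta\|\le2\varepsilon_J.$$

Set $C=B_\rho(x_0)$, $\xi=0$ and $n=1$.

**Lemma 4.1.** *Let assumptions 1 and 2 hold. If the initialization outputs $x_0$, then*

$$\sigma\|x_0-x^\dagger\|^p\le\mathcal R(x^\dagger)\le(\tau+1)\varphi(\delta).$$

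*Otherwise the initial state is $\varepsilon_J$-admissible, and $\sum_{j=0}^J\mathcal N(\varepsilon_j)\le4\mathcal N(\delta)$.*

**Proof.** The first assertion follows from (4) at $x=x_0$ and (8). In the second case the same argument gives $\Delta_C(0)=\mathcal R(x^\dagger)\le3\varphi(\varepsilon_J)$. By (9),

$$\Lambda\|x^\dagger-x_0\|\ge(1-\eta)(\varepsilon_J-\delta)\ge c_0\varepsilon_J.$$

Hence

$$E(1,\varepsilon_J)\le\frac{\sigma}{24}\|x^\dagger-x_0\|^p\le\frac1{24}\mathcal R(x^\dagger)\le\varphi(\varepsilon_J).$$

Finally, (8) shows that $\mathcal N$ is nonincreasing and that

$$\mathcal N(2\varepsilon)\le2^{-(p-1)/(1+p\beta)}\mathcal N(\varepsilon)\le2^{-1/2}\mathcal N(\varepsilon).$$

Summation completes the proof. □

### 4.1. The method with a fixed linearization

Suppose first that (3) holds with $L(x)\equiv T$. This covers linear problems with an unmatched adjoint satisfying $\|(F-T)h\|\le\eta\|Fh\|$. It also covers continuously differentiable $F$ for which

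$$\|(F'(x)-F'(x_0))h\|\le\eta_0\|F'(x_0)h\|$$

holds on $B_{2\rho}(x_0)$ with $\eta_0<1/2$. In that case, integration along segments gives (3) with $T=F'(x_0)$ and $\eta=\eta_0/(1-\eta_0)$.

**Algorithm 2 (fractional momentum method: fixed linearization).** After the initialization, call algorithm 1 with $\varepsilon=\varepsilon_j$ for $j=J,\dots,0$. Output the last returned point as $x^\delta$.

**Theorem 4.2.** *Let assumptions 1 and 2 hold with $L(x)\equiv T$, let $\tau>(1+\eta)/(1-\eta)$, and let $\varphi$ be an index function satisfying (4). Then algorithm 2 uses at most $1+136\mathcal N(\delta)/\mu_0$ evaluations. Its output satisfies $\|F(x^\delta)-y^\delta\|\le M\tau\delta$ and*

$$\sigma\|x^\delta-x^\dagger\|^p\le4M\tau\varphi(\delta),\qquad|\mathcal R(x^\delta)-\mathcal R(x^\dagger)|\le3M\tau\varphi(\delta).\tag{24}$$

**Proof.** The case where the initialization outputs $x_0$ is covered by lemma 4.1. Otherwise, (18) holds at every level with $\bar x=x^\dagger$. By lemma 4.1 and theorem 3.5, every call starts from an admissible state, and the costs add up to the stated bound. Apply (22) with $\varepsilon=\tau\delta$ and use (8). This gives all the estimates except the lower bound for $\mathcal R(x^\delta)$, which follows from (4) and the residual bound. □

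This proof does not use the finiteness of $\rho$. If (3) holds on all of $X$ with $L(x)\equiv T$, one may take $C=X$. The minimization step is then exactly that of (2).

### 4.2. The general case and regularization property

When $L(x)$ varies, (18) requires a known point with residual at most $2\varepsilon$. To pass to the next level we need a point with residual at most $\varepsilon$, whereas algorithm 1 only guarantees $M\varepsilon$. We close this gap by cutting and averaging.

Let $x\in B_\rho(x_0)$, and suppose that $r=F(x)-y^\delta$ satisfies $\|r\|>\tau\delta$. By (3),

$$\langle r,L(x)(x-x^\dagger)\rangle\ge\|r\|^2-\delta\|r\|-\eta\|r\|(\|r\|+\delta)\ge c_0\|r\|^2.$$

Thus $x^\dagger$ belongs to the half-space

$$\mathcal H(x):=\{z\in X:\langle L(x)^*r,x-z\rangle\ge c_0\|r\|^2\}.\tag{25}$$

This inequality underlies the momentum rule of [15] and the subspace method of [28]. We combine it with a dyadic averaging scheme suggested by James' trees [12]. A related recursion is used for online learning in [19].

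**Algorithm 3 (fractional momentum method: general case).** After the initialization set $\bar x=x_0$. For $j=J,\dots,0$, set $\varepsilon=\varepsilon_j$ and $T=L(\bar x)$, take empty storage slots numbered $0,1,2,\dots$, and proceed as follows.

(i) Call algorithm 1, denote the returned point by $x$, and set $i=0$.

(ii) If $\|F(x)-y^\delta\|\le\varepsilon$, set $\bar x=x$ and finish level $j$.

(iii) If slot $i$ contains a point $x'$, empty that slot, replace $x$ by $(x+x')/2$, increase $i$ by one and go to (ii).

(iv) Otherwise store $x$ in slot $i$, replace $C$ by $C\cap\mathcal H(x)$ and go to (i).

After level $0$, output $x^\delta=\bar x$.

**Lemma 4.3.** *Let assumptions 1 and 2 hold and let $\varphi\le\sigma\rho^p$. Suppose that a level of algorithm 3 starts from an $\varepsilon$-admissible state, with $\bar x\in B_\rho(x_0)$ and $\|F(\bar x)-y^\delta\|\le2\varepsilon$. Then it finishes after at most $K$ calls of algorithm 1, where $K$ depends only on $p,\eta,\tau$. Its final point lies in $B_\rho(x_0)$ and satisfies (22), and its final state is $\varepsilon/2$-admissible.*

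**Proof.** Since $\varepsilon\ge\tau\delta$, each cut keeps $x^\dagger$ in $C$, and it does not increase $\Delta_C(\xi)$. Hence theorem 3.5 applies to every call. By (9) and (22), each returned point $x$ lies in $B_\rho(x_0)$ and satisfies

$$\|T(x-\bar x)\|\le2(M+2)\varepsilon\le4M\varepsilon,\qquad\mathcal R(x)\le4M\sigma\rho^p.\tag{26}$$

By convexity, (26) and the last two estimates in (22) also hold for all averages formed in step (iii). It remains to bound the number of calls.

Call the current value of $i$ the *rank* of $x$. At the moment when a point $x'$ is stored in slot $i$, all lower slots are empty. The next point $x$ of rank $i$ is therefore an average of points returned after the cut at $x'$. All these points lie in $\mathcal H(x')$, and so does $x$. For $h:=x'-x$, definition (25) and $\|F(x')-y^\delta\|>\varepsilon$ give

$$\|L(x')h\|\ge c_0\varepsilon.\tag{27}$$

In particular $h\ne0$. Put $t=\rho/\|h\|$, so that $x'+th\in B_{2\rho}(x_0)$. Applying (9) at the base points $x'$ and $\bar x$, and then (26), we find

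$$\begin{aligned}
t\|L(x')h\|&\le2\big(\|F(x'+th)-F(\bar x)\|+\|F(x')-F(\bar x)\|\big)\\
&\le\frac2{1-\eta}\big(t\|Th\|+8M\varepsilon\big).
\end{aligned}$$

Dividing by $t\varepsilon$ and using (27) gives

$$\max\Big\{\frac{\|Th\|}\varepsilon,\frac{\|h\|}\rho\Big\}\ge c_6:=\frac{c_0(1-\eta)}{18M}.\tag{28}$$

Now consider the nonnegative function

$$\Psi(z):=\frac{\mathcal R(z)}{\sigma\rho^p}+\frac{\|T(z-\bar x)\|^2}{\varepsilon^2}.$$

By (6), the parallelogram law, (28) and $c_6\le1$,

$$\begin{aligned}
\Psi\Big(\frac{x+x'}2\Big)&\le\frac{\Psi(x)+\Psi(x')}2-\frac14\Big(\frac{\|h\|^p}{\rho^p}+\frac{\|Th\|^2}{\varepsilon^2}\Big)\\
&\le\frac{\Psi(x)+\Psi(x')}2-\frac{c_6^p}4.
\end{aligned}$$

Points of rank zero have $\Psi\le20M^2$ by (26). By induction, points of rank $i$ have $\Psi\le20M^2-ic_6^p/4$. No rank can therefore exceed $i_*:=\lfloor80M^2c_6^{-p}\rfloor$.

The slots behave as a binary counter. Unless the level has finished, call number $2^i$ leads to a point of rank $i$. Hence $K=2^{i_*+1}$ calls suffice. □

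**Theorem 4.4.** *Let assumptions 1 and 2 hold, let $\tau>(1+\eta)/(1-\eta)$, and let $\varphi$ be an index function satisfying (4). Then algorithm 3 stops after at most*

$$1+c\,\Big(\frac{\Lambda^p\varphi(\delta)}{\sigma\delta^p}\Big)^{1/(1+p\beta)}$$

*evaluations, where $c$ depends only on $p,\eta,\tau$. Its output satisfies $\|F(x^\delta)-y^\delta\|\le\tau\delta$ and (24).*

*In particular, assumptions 1 and 2 alone imply that, as $\delta\to0$,*

$$\|x^\delta-x^\dagger\|\to0,\qquad\mathcal R(x^\delta)\to\mathcal R(x^\dagger),$$

*and that the number of evaluations is $o(\delta^{-p/(1+p\beta)})$.*

**Proof.** The algorithm does not depend on $\varphi$, and $\min\{\varphi,\sigma\rho^p\}$ is again an index function satisfying (4). We may thus assume $\varphi\le\sigma\rho^p$.

Lemma 4.1 covers the case where the initialization outputs $x_0$. Otherwise it verifies the hypotheses of lemma 4.3 at level $J$. A level $j\ge1$ ends with an $\varepsilon_{j-1}$-admissible state and a residual at most $\varepsilon_j=2\varepsilon_{j-1}$. Hence lemma 4.3 applies at every level.

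There are fewer averaging steps than calls, so steps (ii)–(iv) use at most $3K$ evaluations per level. Admissibility implies $1\le\mathcal N(\varepsilon_j)/\mu_0$. Level $j$ therefore costs at most $37K\mathcal N(\varepsilon_j)/\mu_0$ evaluations. Lemma 4.1 now gives the cost bound with $c=148K/\mu_0$.

The last level ends with a residual at most $\tau\delta$, and (24) follows as in theorem 4.2. The final assertions follow from lemma 3.1, because $\varphi(\delta)\to0$. □

**Remark 4.5.** Suppose that the benchmark source condition $L(x^\dagger)^*\lambda^\dagger\in\partial\mathcal R(x^\dagger)$ holds for some $\lambda^\dagger\in Y$. Then (9) gives (4) with $\varphi(t)=2\|\lambda^\dagger\|t$. For $p=2$ we obtain the error $O(\delta^{1/2})$ with $O(\delta^{-\kappa/2})$ evaluations.

**Remark 4.6.** For fixed $p$, the constants in theorem 4.2 are bounded by polynomials in $1/c_0$ and $\tau$. In contrast, our bound $K$ is exponential in a power of $M$. Theorem 4.4 identifies the order in $\delta$, but it is not a practical estimate of running time. The set $C$ in algorithm 3 is a ball intersected with at most $K(J+1)=O(\log(1/\delta))$ half-spaces.

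## 5. Optimality

We now show that the exponent cannot be improved when $p=2$. A *method* receives the data, requests evaluations $F(x)$ or $L(x)^*w$ at arguments of its choice, and outputs a point. Its choices may depend measurably on all earlier answers and on a random seed. Its other computations are free, and its iterates need not lie in any Krylov space.

Put $\alpha:=1+2\beta=2/\kappa$, so that $\arcsin\eta=\pi(1-\alpha/2)$. We need a form of the classical polynomial estimate at a corner [25], whose short proof we include.

**Lemma 5.1.** *Let $n\ge1$ and $r=(2n)^{-\alpha}$. There are points $z_1,\dots,z_l\in\mathbb C$ with*

$$r/12\le|z_j|\le4,\qquad|\arg z_j|\le\arcsin\eta,$$

*and weights $\varrho_j\ge0$ with sum one, such that*

$$\sum_{j=1}^l\varrho_j|P(z_j)|^2\ge\tfrac14|P(0)|^2$$

*for every polynomial $P$ of degree at most $n$.*

**Proof.** Let $\Phi(\zeta)=-\zeta^{-1}(1-\zeta)^\alpha$ for $0<|\zeta|\le1$, and let $\Gamma$ be the image of the unit circle. We have

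$$\Phi(e^{it})=(2\sin(t/2))^\alpha e^{i(1-\alpha/2)(\pi-t)},\qquad0\le t\le2\pi.$$

Thus $\Gamma$ lies in the sector $|z|\le4$, $|\arg z|\le\arcsin\eta$, and it contains points of every modulus in $[0,2]$.

Let $P(0)=1$ and $P_*:=\max_\Gamma|P|\ge1$. We claim that $|P(z)|\le2P_*$ for $|z|\le r$. Let $\Omega$ be the unbounded component of $\mathbb C\setminus\Gamma$. Outside $\Omega$ the claim follows from the maximum principle.

The image under $\Phi$ of the punctured open disc is open and unbounded, and its boundary is contained in $\Gamma$. It therefore contains $\Omega$. If $z=\Phi(\zeta)$ and $|z|\le r$, then $|1-\zeta|\le1/(2n)$, so $|\zeta|^n\ge1/2$. The function $\zeta^nP(\Phi(\zeta))$ is holomorphic in the disc and continuous on its closure, so it is bounded by $P_*$. This proves the claim.

The Schwarz lemma now gives $|P(z)-1|\le3P_*|z|/r$ for $|z|\le r$. Put $\Gamma_r:=\{z\in\Gamma:|z|\ge r/12\}$.

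- If $P_*\le2$, then $|P|\ge1/2$ at the points of $\Gamma$ with modulus $r/12$.
- If $P_*>2$, then $|P(z)|\le1+P_*/4<P_*$ for $|z|\le r/12$, so the value $P_*$ is attained on $\Gamma_r$.

By homogeneity, $|P(0)|\le2\max_{\Gamma_r}|P|$ for every $P$ of degree at most $n$.

The functionals $P\mapsto\epsilon P(z)$ with $|\epsilon|=1$ and $z\in\Gamma_r$ form a compact subset of a finite-dimensional space. By the separation theorem, their convex hull contains $P\mapsto P(0)/2$. Hence $P(0)/2=\sum_j\varrho_j\epsilon_jP(z_j)$ for some finite convex combination. The Cauchy–Schwarz inequality completes the proof. □

**Theorem 5.2.** *Let $0\le\eta<1$, $\Lambda>0$ and $t>0$. Let $\varphi$ be an index function, and let $n\ge1$ be an integer such that*

$$2n\le\Big(\frac{\Lambda\sqrt{\varphi(t)}}{28\,t}\Big)^\kappa.\tag{29}$$

*Take $X=Y=\ell^2$, $\mathcal R(x)=\|x\|^2/2$ and $x_0=0$. There is a probability distribution on problems (1) with the following properties.*

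(i) *In each problem $F$ is linear, compact and injective, and $L(x)$ is constant. Assumption 2 and condition (4) hold for every $\rho\ge\sqrt{\varphi(t)}$.*

(ii) *If a method receives the exact data and uses at most $n$ evaluations, then with probability at least $9/10$ its output $\hat x$ satisfies*

$$\|F(\hat x)-y\|\ge t\qquad\text{and}\qquad\|\hat x-x^\dagger\|\ge\tfrac14\sqrt{\varphi(t)}.$$

**Proof.** We first construct a problem that is hard for Krylov methods. Put $R=\sqrt{\varphi(t)}$, and take $z_j=|z_j|e^{i\phi_j}$ and $\varrho_j$ from lemma 5.1. Regard $W=\mathbb C^l$ as a real Euclidean space of dimension $d=2l$. Define

$$\lambda_j=\frac\Lambda2\Big(\frac{|z_j|}{\cos\phi_j}\Big)^{1/2},\qquad F_0=\operatorname{diag}(\lambda_j),\qquad T_0=\operatorname{diag}(\lambda_j\cos\phi_j\,e^{-i\phi_j}),$$

and $x_*=R(\sqrt{\varrho_j})_{j=1}^l$. Since $|1-\cos\phi\,e^{-i\phi}|=|\sin\phi|$, we have

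$$\|(F_0-T_0)h\|\le\eta\|F_0h\|,\qquad h\in W.$$

Also $\|T_0\|\le\Lambda$ and $\|x_*\|=R$. By (29),

$$\lambda_j\ge\Lambda\sqrt r/7\ge4t/R.\tag{30}$$

Let $K_0=\{0\}$, and let $K_k$ be the real span of $(T_0^*F_0)^ix_*$ for $1\le i\le k$. Because $T_0^*F_0=\frac{\Lambda^2}4\operatorname{diag}(z_j)$, lemma 5.1 gives

$$\operatorname{dist}(x_*,K_n)\ge R/2.\tag{31}$$

We next hide this problem by random rotations. Let $m=20d(n+1)$ and $Z=W\otimes\mathbb R^m$, viewed as the space of real $d\times m$ matrices. Let $e_1$ be the first coordinate vector of $\mathbb R^m$. With independent Haar distributed orthogonal maps $U,V$ of $Z$, set

$$F=U(F_0\otimes I)V^*,\qquad L(x)\equiv T=U(T_0\otimes I)V^*,$$

$$x^\dagger=V(x_*\otimes e_1),\qquad y=Fx^\dagger.$$

Identify $\ell^2$ with $Z\oplus\ell^2$. Extend both $F$ and $T$ to the second summand by one fixed compact injective operator of norm at most $\Lambda$. Then assumption 2 holds for $\rho\ge R$.

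If $x'$ denotes the component of $x$ in $Z$, then (30) gives

$$\|Fx-y\|\ge(4t/R)\|x'-x^\dagger\|.\tag{32}$$

Together with (8), this implies

$$\begin{aligned}
\mathcal R(x^\dagger)-\mathcal R(x)&\le\min\{R^2,R\|x'-x^\dagger\|\}\\
&\le\varphi(t)\min\{1,\|Fx-y\|/t\}\le\varphi(\|Fx-y\|).
\end{aligned}$$

This proves (i).

To prove (ii), we condition on the seed of the method. The second summand carries no information about $U$ and $V$, so we may assume that all requests and the output lie in $Z$. We reveal $U$ and $V$ only as they are needed. Reductions of this kind to Krylov spaces appear in [1, 22].

Suppose that $V$ has been revealed on a subspace $S_V$. Conditionally on everything revealed so far, its restriction to $S_V^\perp$ is a uniformly distributed isometry onto $(VS_V)^\perp$. The same holds for $U$ and a subspace $S_U$, and the two restrictions are independent. By invariance of Haar measure, these properties persist under the following two operations and their analogues for $U$.

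- A *forward step* reveals $Vw$ for a vector $w$ determined by the past. It adds $w$ to $S_V$.
- A *backward step* reveals $V^*x$ for a vector $x$ determined by the past. If $x\in VS_V$, nothing changes. Otherwise the preimage of the normalized component of $x$ in $(VS_V)^\perp$ is uniform on the unit sphere of $S_V^\perp$. We generate it by projecting a fresh standard Gaussian vector $g\in Z$ onto $S_V^\perp$ and normalizing. This adds $g$ to $S_V$.

Revealing $y$ is a forward step for $U$ at $F_0x_*\otimes e_1$. An evaluation of $F$ is a backward step for $V$ followed by a forward step for $U$. An evaluation of $T^*$ is a backward step for $U$ followed by a forward step for $V$. At the end we reveal $V^*\hat x$ by one more backward step.

The experiment can thus be generated with $n+1$ independent Gaussian matrices $g_1,\dots,g_{n+1}$ for the backward steps. Let $\mathcal E\subset\mathbb R^m$ be the span of all their rows. The space $W\otimes\mathcal E$ contains every $g_k$ and is invariant under $F_0\otimes I$ and $T_0^*\otimes I$. By induction, after $k$ evaluations,

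$$S_V\subset K_k\otimes e_1+W\otimes\mathcal E,\qquad S_U\subset F_0(\mathbb Rx_*+K_k)\otimes e_1+W\otimes\mathcal E.$$

Consequently $V^*\hat x\in K_n\otimes e_1+W\otimes\mathcal E$.

Let $\Pi$ be the orthogonal projection onto $\mathcal E$. Applying $I\otimes(I-\Pi)$ to $V^*(\hat x-x^\dagger)$ and using (31), we obtain

$$\|\hat x-x^\dagger\|\ge\frac R2\|e_1-\Pi e_1\|.$$

The distribution of $\mathcal E$ is rotation invariant, so $\mathbb E\|\Pi e_1\|^2\le d(n+1)/m=1/20$. By Markov's inequality, $\|\Pi e_1\|^2\le3/4$ with probability at least $14/15$. On this event $\|\hat x-x^\dagger\|\ge R/4$, and (32) gives $\|F\hat x-y\|\ge t$. □

**Corollary 5.3.** *Fix $\eta\in[0,1)$, $\tau>(1+\eta)/(1-\eta)$, $\Lambda,\rho>0$ and a nonzero index function $\varphi$. Consider all problems satisfying assumptions 1 and 2 with $p=2$ and $\sigma=1/2$, together with (4). Let $n(\delta)$ be the least number of evaluations with which a method can achieve $\|F(x^\delta)-y^\delta\|\le\tau\delta$ with probability at least $1/2$, for every such problem and all data of noise level $\delta$. Then*

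$$n(\delta)\asymp\Big(\frac{\sqrt{\varphi(\delta)}}\delta\Big)^{\pi/(\pi-\arcsin\eta)}\qquad\text{as }\delta\to0.$$

*If $\varphi(t)=t^\nu$ with $0<\nu\le1$, the same order of cost is necessary and sufficient to guarantee the error $O(\delta^{\nu/2})$ over this class, whatever stopping rule is used.*

**Proof.** The upper bounds are given by theorem 4.4. For the first lower bound, apply theorem 5.2 with $y^\delta=y$ and $t=2\tau\delta$. For small $\delta$ we have $\varphi(\delta)\le\varphi(t)\le\rho^2$, and the right side of (29) tends to infinity by (8). For the second lower bound, take $t$ to be a sufficiently large fixed multiple of $\delta$. □

The problems in theorem 5.2 have constant $L(x)$, so they satisfy all the assumptions of [15]. For $\eta>0$, those assumptions therefore cannot guarantee the square-root speed-up for any choice of step-sizes and momentum coefficients. For strongly convex penalties and Hilbert data spaces, algorithm 3 attains the best order that they allow with forward and adjoint evaluations.
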